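# Global identification of absorption and scattering in stationary radiative transfer from averaged measurements in a thin layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether absorption and scattering can be separated in stationary radiative transfer when neither sources nor detectors resolve directions. The domain is convex and of dimension $d\ge2$. The two rates are known constants in an arbitrarily thin layer along the whole boundary, and elsewhere they are only bounded and measurable. We prove that isotropic sources and angularly averaged measurements, both distributed over the layer, determine both rates. The corresponding statement for the diffusion approximation is false. If only the averaged outflow through the boundary is recorded, the same sources still determine the sum of the rates. No smallness or genericity is assumed. The proofs rest on a Runge approximation theorem for ray transforms. For the layer measurements we also obtain a convergent regularization method, with non-explicit preprocessing and parameter choice, that consists of two strongly convex problems. Projected gradient iteration solves each of them at a linear rate from any admissible initial guess, without a source condition.

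## 1. Introduction

Steady illumination of an isotropically scattering body $\mathcal R\subset\mathbb R^d$ is described by

$$
s\cdot\nabla\phi+(\mu+\sigma)\phi=\sigma\Theta\phi+f\quad\text{in }\mathcal R\times\mathcal S,\qquad \phi=0\quad\text{on }\Gamma_-.\tag{1.1}
$$

Here $\mathcal S$ is the unit sphere with normalized measure $ds$, and $\Theta\phi(x)=\int_{\mathcal S}\phi(x,s)\,ds$ is the fluence. The inflow boundary $\Gamma_-$ consists of the pairs $(z,s)\in\partial\mathcal R\times\mathcal S$ with $s\cdot n(z)<0$, where $n$ is the outer normal. The unknowns are the absorption rate $\mu(x)$ and the scattering rate $\sigma(x)$.

We use isotropic sources $f=f(x)$ supported in a layer $\mathcal W\subset\mathcal R$ along the boundary, and two kinds of detectors without angular resolution. The first records the outflow

$$
B\phi(z)=\int_{s\cdot n(z)>0}\phi(z,s)\,s\cdot n(z)\,ds,\qquad z\in\partial\mathcal R.\tag{1.2}
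$$

The second records the fluence in the layer, which gives the operator

$$
\mathcal M(\mu,\sigma):L^2(\mathcal W)\to L^2(\mathcal W),\qquad f\mapsto\Theta\phi|_{\mathcal W}.\tag{1.3}
$$

Egger and Schlottbom [12] analyzed Tikhonov regularization for the measurement (1.2), allowing interior and boundary sources and merely bounded rates. Their paper leaves two issues open. The computed rates depended on the initial guess, which they took as a sign of non-uniqueness. They also asked whether iterative minimization can be shown to converge without a source condition.

Earlier uniqueness results rely on some resolution in angle or time. The angularly resolved albedo operator determines the coefficients for $d\ge3$ [8], and for $d=2$ with small scattering kernels [24]. Resolved sources with averaging detectors are treated in [21], and time-dependent or time-harmonic averaged data in [4, 6]. For stationary isotropic boundary sources and averaged outflow, Bal, Langmore and Monard [5] treat the linearized problem for scattering when the attenuation is known and small; see also the survey [2]. Instability estimates for such data are proved in [3, 11, 25]. In the diffusion approximation, stationary data cannot separate the two rates [1], unless structure such as piecewise constant diffusion is imposed [15].

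Suppose that $\mathcal R$ is convex, that $d\ge2$, and that the rates are known constants in $\mathcal W$. The layer may be arbitrarily thin, and it may be vacuum. We prove the following for all bounded measurable nonnegative rates.

1. The outflow (1.2) determines $\mu+\sigma$, and hence either rate if the other is known (Theorem 4.1).
2. The operator (1.3) determines both $\mu$ and $\sigma$ (Theorem 4.4). If the layer does not scatter, this extends to any known continuous positive phase function (Theorem 4.5).
3. For isotropic scattering, both rates can be recovered from noisy versions of (1.3) by two strongly convex minimizations. No source condition or good initial guess is needed (Theorems 5.1 and 5.2).

To our knowledge, the second statement is the first uniqueness theorem for both rates from stationary data without angular resolution that allows an arbitrary bounded medium in the inaccessible region. The proofs use that the layer has positive thickness. We make no claim about sources and detectors that are both confined to $\partial\mathcal R$.

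The route from unique continuation through Runge approximation to uniqueness is that of Ghosh, Salo and Uhlmann [14] for the fractional Schrödinger equation. In vacuum, the map $f\mapsto\Theta\phi$ is indeed a multiple of $(-\Delta)^{-1/2}$, whose unique continuation was applied to X-ray tomography in [19]. For constant attenuation, analyticity of the fluence was used for a source problem in [9]. With measurable attenuation the fluence need not be analytic, even in the layer. Our substitute is Theorem 3.1, which involves only the known background.

We also adapt the use of analytic wave front sets in support theorems [7], the isolation of ballistic particles by their singularity [8], and the monotonicity and convexity ideas of [16, 17]. A different convexification, based on Carleman weights and other data, is given in [20].

Section 2 collects facts on the integral form of (1.1). Section 3 describes the fields that can be generated from the layer. Uniqueness is proved in Section 4, and Section 5 treats the reconstruction.

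## 2. Preliminaries

Our standing assumptions are the following.

- **(A1)** $\mathcal R\subset\mathbb R^d$, $d\ge2$, is a bounded convex domain. The core $\mathcal C\subset\mathcal R$ is compact and convex with nonempty interior, and $\mathcal W=\mathcal R\setminus\mathcal C$.
- **(A2)** $\mu,\sigma$ are measurable, with $0\le\mu\le\bar\mu$ and $0\le\sigma\le\bar\sigma$.
- **(A3)** On $\mathcal W$, the rates equal known constants $\mu_0,\sigma_0\ge0$.

Let $D$ be the set of these pairs $(\mu,\sigma)$. Put $a_0=\mu_0+\sigma_0$, $\bar a=\bar\mu+\bar\sigma$ and $\ell=\operatorname{diam}\mathcal R$. Constants $C,c>0$ do not depend on the medium. We write $(u,v)=\int u\bar v$, and sources are extended by zero.

Call $(a,q)$ *admissible* if $a:\mathbb R^d\to[0,\bar a]$ is Borel, $a=a_0$ outside $\mathcal C$, and $q$ is measurable with $-\bar a\le q\le a$ on $\mathcal R$. Each element of $D$ gives the admissible pair $(\mu+\sigma,\sigma)$. Negative values of $q$ are needed only in Section 5. Define

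$$
E_af(x,s)=\int_0^\infty e^{-\int_0^ta(x+t's)\,dt'}f(x+ts)\,dt,\qquad K_a=\Theta E_a,
$$

and write $E_0,K_0$ when $a\equiv a_0$. We regard $K_a$ as an operator on functions on $\mathcal R$. It has the symmetric kernel

$$
k_a(x,y)=|\mathcal S|^{-1}|x-y|^{1-d}\exp\Big(-\int_{[x,y]}a\Big),
$$

where $|\mathcal S|$ is the area of the sphere. With $a=\mu+\sigma$ and $u=\Theta\phi$, problem (1.1) is equivalent to

$$
u=K_a(\sigma u+f),\qquad \phi(x,s)=E_a(\sigma u+f)(x,-s).
$$

**Lemma 2.1.** *For admissible $(a,q)$, the operator $G(a,q)=(I-K_aq)^{-1}K_a$ exists and is compact, self-adjoint and nonnegative on $L^2(\mathcal R)$. Its norms on $L^1$, $L^2$ and $L^\infty$ are bounded uniformly. The function $q\mapsto(G(a,q)f,f)$ is convex, and $G_i=G(a,q_i)$ satisfy*

$$
G_1-G_2=G_2(q_1-q_2)G_1,\tag{2.1}
$$

$$
((G_1-G_2)f,f)\ge\int_{\mathcal R}(q_1-q_2)|G_2f|^2.\tag{2.2}
$$

*Proof.* The kernel of $K=K_a$ is weakly singular, so $K$ is compact. For real $f$ and $\phi(x,s)=E_af(x,-s)$, integration along lines gives $(Kf,f)=(\phi,s\cdot\nabla\phi+a\phi)\ge0$. Let $H=K^{1/2}$.

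Integration along rays gives $K(a1_{\mathcal R})\le\kappa:=1-e^{-\bar a\ell}$. Hence

$$
(a^{1/2}Ka^{1/2}f,f)\le\tfrac12\iint k_a(x,y)\big(|f(x)|^2a(y)+|f(y)|^2a(x)\big)\,dx\,dy\le\kappa\|f\|^2.
$$

Thus $HqH\le HaH\le\kappa<1$. Therefore $I-Kq$ is invertible and

$$
G=H(I-HqH)^{-1}H.\tag{2.3}
$$

This proves the assertions on $L^2$. By Young's inequality, $(Kq)^d$ maps $L^2$ into $L^\infty$. The identity $G=\sum_{j<d}(Kq)^jK+(Kq)^dG$ then gives the $L^\infty$ bound, and symmetry gives the $L^1$ bound.

Equation (2.1) is the resolvent identity. Finally, by (2.3),

$$
(Gf,f)=\max_v\Big\{2\operatorname{Re}(Hf,v)-\|v\|^2+\int q|Hv|^2\Big\},
$$

and the maximizer satisfies $Hv=Gf$. The expression in braces is affine in $q$, which gives convexity and (2.2). ∎

The next lemma is an operator-norm form of the weak continuity established in [12].

**Lemma 2.2.** *If admissible pairs $(a_n,q_n)$ converge weakly in $L^2(\mathcal R)^2$ to $(a,q)$, then $G(a_n,q_n)\to G(a,q)$ in operator norm.*

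*Proof.* Define $I_r:L^2(\mathcal C)\to L^2(\mathbb R^d\times\mathcal S)$ by $I_rh(x,s)=\int_0^rh(x+ts)\,dt$. This map is compact, because $I_r^*I_r$ has a kernel bounded by $Cr|x-y|^{1-d}$. Dominated convergence in $r$ shows that $\int_{[x,y]}(a_n-a)\to0$ in $L^2(\mathcal R\times\mathcal R)$.

The kernels $k_{a_n}$ therefore converge in $L^2$ on $\{|x-y|>\varepsilon\}$. The remaining parts define operators of norm at most $\varepsilon$. So $K_{a_n}\to K_a$ in norm, and the square roots $H_n$ converge in norm as well.

Multiplication by $q_n$ converges in the weak operator topology and $H$ is compact. Hence $H_nq_nH_n\to HqH$ in norm, and (2.3) gives the claim. ∎

Scattering in the layer can be removed from the data. Define the reduced data

$$
\mathcal Z(a,q)=1_{\mathcal W}\,G(a,q1_{\mathcal C})\,1_{\mathcal W}.
$$

For $(\mu,\sigma)\in D$, identity (2.1) gives $\mathcal M=\mathcal Z+\sigma_0\mathcal Z\mathcal M$. Since $\mathcal M\ge0$,

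$$
\mathcal Z(\mu+\sigma,\sigma)=\mathcal M(I+\sigma_0\mathcal M)^{-1}.\tag{2.4}
$$

We also need the X-ray transform $Ph(x,s)=\int_{\mathbb R}h(x+ts)\,dt$, as a map from $L^2(\mathcal C)$ to $L^2(\mathcal W\times\mathcal S)$. It is compact by the preceding proof. It is injective [22], since every line through $\mathcal C$ crosses $\mathcal W$. Set

$$
w_a(x,s)=\exp\Big(-\int_0^\infty(a-a_0)(x+ts)\,dt\Big),\qquad \tau_a=e^{-P(a-a_0)}.
$$

Both functions take values in $[e^{-\bar a\ell},e^{\bar a\ell}]$. From a point outside the convex set $\mathcal C$, at most one of two opposite rays meets $\mathcal C$. Consequently

$$
w_a(x,s)+w_a(x,-s)-2=\tau_a(x,s)-1,\qquad x\in\mathcal W.\tag{2.5}
$$

## 3. Properties of the fields generated in the layer

### 3.1. Runge approximation

Consider the exponential X-ray transform

$$
X\chi(y,s)=\int_{\mathbb R}e^{-a_0t}\chi(y+ts)\,dt.
$$

We show that sources in the layer can imitate a source $\chi$ that is located anywhere, even in the core, and is integrated over complete lines.

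**Theorem 3.1 (Runge approximation).** *Let (A1) hold and $a_0\ge0$. For every $\chi\in C_c(\mathbb R^d)$ there are $f_n\in C_c^\infty(\mathcal W)$ such that $E_0f_n\to X\chi$ uniformly on $\mathcal C\times\mathcal S$.*

We use two facts about the analytic wave front set $WF_A(u)$ of a distribution $u$.

(a) Let $g(z)=\exp(-i\lambda z\cdot\xi-\lambda|z-x|^2/2)$, and let $\theta$ be a test function equal to one near $x_0$. If $u(\theta g)=O(e^{-c\lambda})$ as $\lambda\to\infty$, uniformly for $(x,\xi)$ near $(x_0,\xi_0)$, then $(x_0,\xi_0)\notin WF_A(u)$ [10, 23].

(b) Suppose an open ball misses $\operatorname{supp}u$ and has a point $x_0\in\operatorname{supp}u$ on its boundary, with normal $\xi_0$. Then $(x_0,\pm\xi_0)\in WF_A(u)$ [18, Theorem 8.5.6].

*Proof.* We may take $\chi$ real. Let $\nu$ be a finite signed measure on $\mathcal C\times\mathcal S$ that annihilates $E_0f$ for all $f\in C_c^\infty(\mathcal W)$. By the Hahn–Banach theorem it suffices to prove $\int X\chi\,d\nu=0$. The formula $u(f)=\int E_0f\,d\nu$ defines a measure $u$ on $\mathbb R^d\setminus\mathcal C$ that vanishes on $\mathcal W$.

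*Step 1: $u$ vanishes on all of $\mathbb R^d\setminus\mathcal C$.* Otherwise its support is a nonempty closed subset of $\mathbb R^d\setminus\mathcal R$. Choose $x_0\in\operatorname{supp}u$ and $y_0\in\mathcal C$ at minimal distance, and put $\xi_0=x_0-y_0$. By (b), applied to the ball with center $y_0$ and radius $|\xi_0|$, we have $(x_0,\xi_0)\in WF_A(u)$.

Convexity gives $(x_0-y)\cdot\xi_0\ge|\xi_0|^2$ for all $y\in\mathcal C$. Let $U$ be the ball with center $x_0$ and radius $|\xi_0|/2$. If $y\in\mathcal C$ and $y+ts\in U$, then $t\,s\cdot\xi_0\ge|\xi_0|^2/2$ and $|t|\le\ell+2|\xi_0|$. So $t$ has the sign of $s\cdot\xi_0$, and $|s\cdot\xi_0|\ge c_0>0$. It follows that

$$
u(f)=\int_{\{s\cdot\xi_0\ge c_0\}}Xf\,d\nu,\qquad f\in C_c(U).
$$

Take $g$ as in (a), and $\theta$ supported in $U$. Evaluating the Gaussian integral along the line gives

$$
|Xg(y,s)|\le Ce^{-\lambda(s\cdot\xi)^2/2},\qquad y\in\mathcal C,\ x\in U,\ \lambda\ge1.
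$$

For $x$ near $x_0$, the function $X((1-\theta)g)$ is also exponentially small, uniformly on $\mathcal C\times\mathcal S$. Hence $u(\theta g)=O(e^{-c\lambda})$ for $(x,\xi)$ near $(x_0,\xi_0)$. By (a), this is a contradiction.

*Step 2: passage to complete lines.* Choose $\rho$ with $\mathcal C\subset\{|x|<\rho\}$. First let $\chi(x)=\Pi(x)\eta(|x|^2)$, with a polynomial $\Pi$ and $\eta\in C_c(\mathbb R)$. For $(y,s)\in\mathcal C\times\mathcal S$ put $p=y-(y\cdot s)s$, and split into even and odd parts:

$$
e^{a_0(y\cdot s-t)}\Pi(p+ts)=A(t^2)+tA_1(t^2).
$$

The functions $A,A_1$ are entire and depend continuously on $(y,s)$. The substitution $z=|p|^2+t^2$ gives

$$
X\chi(y,s)=\int\eta(z)A(z-|p|^2)(z-|p|^2)_+^{-1/2}\,dz.\tag{3.1}
$$

Using the principal square root, define

$$
F(z)=\int A(z-|p|^2)(z-|p|^2)^{-1/2}\,d\nu,\qquad F_1(z)=\int A_1(z-|p|^2)\,d\nu.
$$

Then $F$ is holomorphic on $\mathbb C\setminus(-\infty,\rho^2]$ and $F_1$ is entire.

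Suppose $\eta$ is supported in $(\rho^2,\infty)$. On the support of $\chi$, the ray $t>y\cdot s$ then coincides with the ray $t>0$. The same substitution and Step 1 give

$$
0=u(\chi)=\tfrac12\int\eta(z)\big(F(z)+F_1(z)\big)\,dz.
$$

Thus $F=-F_1$ on $(\rho^2,\infty)$, and hence on the whole slit plane.

Now let $\eta$ be arbitrary. For real $\zeta\ne0$, the sum $(\zeta+i\varepsilon)^{-1/2}+(\zeta-i\varepsilon)^{-1/2}$ tends to $2\zeta_+^{-1/2}$ as $\varepsilon\downarrow0$, and its modulus is at most $2|\zeta|^{-1/2}$. Dominated convergence and (3.1) yield

$$
\int X\chi\,d\nu=\lim_{\varepsilon\downarrow0}\tfrac12\int\eta(z)\big(F(z+i\varepsilon)+F(z-i\varepsilon)\big)\,dz=-\int\eta F_1\,dz.
$$

If $\eta$ is supported on the negative axis, then $\chi=0$. So the entire function $F_1$ vanishes there, and therefore everywhere. This proves $\int X\chi\,d\nu=0$ for all $\Pi$ and $\eta$.

By the Weierstrass theorem, every $\chi\in C_c(\mathbb R^d)$ is a uniform limit of such functions with a fixed $\eta$. ∎

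The approximating sources work for all media simultaneously.

**Corollary 3.2.** *Let $\chi$ and $f_n$ be as in Theorem 3.1. Then*

$$
(E_a-E_0)f_n\to(w_a-1)X\chi\quad\text{on }\overline{\mathcal R}\times\mathcal S,\qquad E_af_n\to w_aX\chi\quad\text{on }\mathcal C\times\mathcal S,
$$

*uniformly in the variables and in the admissible attenuation $a$.*

*Proof.* Differentiating $t\mapsto e^{-\int_0^ta}E_0f(x+ts,s)$ and integrating over $t>0$ gives

$$
(E_a-E_0)f(x,s)=-\int_0^\infty e^{-\int_0^ta(x+t's)\,dt'}(a-a_0)(x+ts)\,E_0f(x+ts,s)\,dt.
$$

Only values of $E_0f$ on $\mathcal C\times\mathcal S$ occur on the right. For $f=f_n$ they converge uniformly to $X\chi(x+ts,s)=e^{a_0t}X\chi(x,s)$, and the limiting right-hand side equals $(w_a-1)X\chi$. Adding $E_0f_n$ gives the second assertion. ∎

### 3.2. Oscillating solutions

We next choose $\chi$ so that the scattered light becomes negligible in the core.

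**Lemma 3.3.** *Let $(a,q)$ be admissible with $q=0$ on $\mathcal W$, and let $\varphi\in C_c^\infty(\mathbb R^d)$ be real. There are complex-valued $f_n\in C_c^\infty(\mathcal W)$ and a measurable function $m$, with $e^{-\bar a\ell}\le m\le e^{\bar a\ell}$, such that $|G(a,q)f_n|\to m|\varphi|$ in $L^2(\mathcal C)$.*

*Proof.* For $\omega\in\mathcal S$ and $\lambda\ge1$, put $\chi_{\lambda,\omega}(x)=\lambda e^{i\lambda\omega\cdot x}\varphi(x)$. Then

$$
X\chi_{\lambda,\omega}(y,s)=e^{i\lambda\omega\cdot y}\lambda\Phi(y,s,\lambda\omega\cdot s),\qquad \Phi(y,s,r)=\int e^{(ir-a_0)t}\varphi(y+ts)\,dt.
$$

For $y\in\mathcal C$ we have $|\Phi|\le C(1+r^2)^{-1}$ and $\int\Phi\,dr=2\pi\varphi(y)$. Fix $y$ and consider

$$
N_\lambda v(\omega)=\int_{\mathcal S}v(s)\,\lambda\Phi(y,s,\lambda\omega\cdot s)\,ds.
$$

The variable $t=\omega\cdot s$ has density $c_d(1-t^2)^{(d-3)/2}$. So the operators $N_\lambda$ are bounded on $L^1(\mathcal S)$ and on $L^\infty(\mathcal S)$, uniformly in $y$ and $\lambda$. For continuous $v$, the substitution $r=\lambda t$ gives

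$$
N_\lambda v(\omega)\to2\pi c_d\,\varphi(y)\,Nv(\omega),\tag{3.2}
$$

where $Nv(\omega)$ is the mean of $v$ over $\mathcal S\cap\omega^\perp$. By rotation invariance, $N$ is a contraction on $L^1(\mathcal S)$. By density, (3.2) therefore holds in $L^1(\mathcal S)$ for every bounded Borel function $v$.

Take $v=w_a(y,\cdot)$. By bounded convergence, (3.2) holds in $L^2(\mathcal C\times\mathcal S)$ with respect to $(y,\omega)$. Along some sequence $\lambda_n\to\infty$ it then holds in $L^2(\mathcal C)$ for almost every $\omega$. Fix one such $\omega$, and set $m(y)=N(w_a(y,\cdot))(\omega)$.

By Corollary 3.2, choose $f_n$ such that $E_af_n$ differs from $(2\pi c_d)^{-1}w_aX\chi_{\lambda_n,\omega}$ by at most $1/n$ on $\mathcal C\times\mathcal S$. Then

$$
K_af_n=e^{i\lambda_n\omega\cdot y}m\varphi+o(1)\quad\text{in }L^2(\mathcal C).
$$

In particular $qK_af_n\rightharpoonup0$. By (2.1), $Gf_n=K_af_n+GqK_af_n$. The last term tends to zero in $L^2$ because $G$ is compact. ∎

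## 4. The identification problem

In this section, $\eta\in C_c((0,1))$ is a fixed nonnegative function with integral one.

### 4.1. Attenuation from the outflow

**Theorem 4.1.** *Let (A1) hold and let $(\mu_i,\sigma_i)\in D$, $i=1,2$. If $B\phi_1=B\phi_2$ for every source $f\in C_c^\infty(\mathcal W)$, then $\mu_1+\sigma_1=\mu_2+\sigma_2$ almost everywhere.*

*Proof.* Put $a_i=\mu_i+\sigma_i$. For a boundary point $z$ with normal $n$, define functions in $L^1(\mathcal R)$ by

$$
j_i(x)=k_{a_i}(z,x)\frac{|n\cdot(x-z)|}{|x-z|},\qquad v_i=j_i+G(a_i,\sigma_i)(\sigma_ij_i).
$$

Then $v_i=j_i+K_{a_i}(\sigma_iv_i)$. Polar coordinates at $z$ and the symmetry of $G$ give $B\phi_i(z)=(v_i,f)$ for real $f$. Using a countable dense family of sources, we find that $v_1=v_2$ on $\mathcal W$ for almost every $z$. Fix such a point. For real $f\in C_c^\infty(\mathcal W)$,

$$
\begin{aligned}
0={}&\int_{s\cdot n<0}|s\cdot n|\,(E_{a_1}-E_{a_2})f(z,s)\,ds+\sigma_0\int_{\mathcal W}v_1(K_{a_1}-K_{a_2})f\\
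&+\int_{\mathcal C}\big(\sigma_1v_1K_{a_1}f-\sigma_2v_2K_{a_2}f\big).
\end{aligned}
$$

Insert the sources of Corollary 3.2 and pass to the limit. For every real $\chi\in C_c(\mathbb R^d)$ we obtain

$$
\Big|\int_{s\cdot n<0}|s\cdot n|\,(w_{a_1}-w_{a_2})(z,s)X\chi(z,s)\,ds\Big|\le C\int_{\mathcal R}(|v_1|+|v_2|)\,\Theta|X\chi|\,dx.\tag{4.1}
$$

Let $\zeta\in C(\mathcal S)$ be supported in $\{s\cdot n<0\}$, and define

$$
\chi_r(z+ts)=r^{-1}\eta(t/r)e^{a_0t}\zeta(s),\qquad t\ge0.
$$

Then $X\chi_r(z,s)=\zeta(s)$ for $s\cdot n<0$. On $\mathcal R\times\mathcal S$, the function $X\chi_r$ is bounded uniformly for $r\le1$, and it vanishes unless the line passes within distance $r$ of $z$. Since $d\ge2$, the right-hand side of (4.1) tends to zero as $r\to0$ by dominated convergence.

Thus $w_{a_1}=w_{a_2}$ almost everywhere on $\Gamma_-$. This says that $a_1-a_2$ integrates to zero over almost every line, so $a_1=a_2$. ∎

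### 4.2. Attenuation from the fluence

For the reduced data, the scattered light can be eliminated by an affine operation that does not depend on the medium.

**Theorem 4.2.** *Let (A1) hold. For every $\varepsilon>0$ there is a continuous affine map $\Lambda_\varepsilon$, from bounded operators on $L^2(\mathcal W)$ to $L^2(\mathcal W\times\mathcal S)$, such that*

$$
\|\Lambda_\varepsilon\mathcal Z(a,q)-\tau_a\|_{L^2(\mathcal W\times\mathcal S)}\le\varepsilon\qquad\text{for all admissible }(a,q).
$$

*Proof.* We may assume $q=0$ on $\mathcal W$, and we work with real functions. Call a function of $(a,q)$ *observable* if it is a uniform limit of finite sums $c+\sum_j(\mathcal Z(a,q)f_j,g_j)$. The observable functions form a vector space that is closed under uniform limits.

By (2.1), $G=K_a+K_aTK_a$, where $T=q+qGq$ is uniformly bounded on $L^2(\mathcal C)$. Let $V\Subset\mathcal W$ be open and $g,\chi\in C_c(V)$. Apply Corollary 3.2 to $(\mathcal Zf_n,g)-(K_0f_n,g)$. It shows that

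$$
\int_V\int_{\mathcal S}g\,(w_a-1)X\chi\,ds\,dx+\big(T\Theta(w_aX\chi),K_ag\big)\tag{4.2}
$$

is observable. Since $V$ has positive distance from $\mathcal C$, polar coordinates give

$$
\Theta|X\chi|\le C_V\|\chi\|_{L^1},\qquad \Theta|E_ag|\le C_V\|g\|_{L^1}\qquad\text{on }\mathcal C.\tag{4.3}
$$

The last term in (4.2) is thus a bounded bilinear form on $L^1(V)\times L^1(V)$. It has a kernel $\varrho\in L^\infty(V\times V)$, bounded uniformly in $(a,q)$.

Finite sums of products $g(x)\chi(x')$ are uniformly dense in $C_c(V\times V)$. For every $h$ in this space, therefore,

$$
\int_V\int_{\mathcal S}(w_a(x,s)-1)\int_{\mathbb R}e^{-a_0t}h(x,x+ts)\,dt\,ds\,dx+\iint h\varrho
$$

is observable. Given $\zeta\in C_c(V\times\mathcal S)$ and small $r>0$, take

$$
h(x,x+ts)=\zeta(x,s)\,r^{-1}\eta(t/r),\qquad t\ge0.
$$

Then $\|h\|_{L^1}=O(r^{d-1})$, while the integral in $t$ equals $\zeta(x,s)+\zeta(x,-s)+O(r)$. Letting $r\to0$ and using (2.5), we see that $(\tau_a,\zeta)$ is observable. As $V$ was arbitrary, this holds for every $\zeta\in C_c(\mathcal W\times\mathcal S)$.

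Since $P$ is compact, the set of all $\tau_a$ is relatively compact in $L^2(\mathcal W\times\mathcal S)$. Choose orthonormal $\zeta_1,\dots,\zeta_k\in C_c(\mathcal W\times\mathcal S)$ such that every $\tau_a$ is within $\varepsilon/2$ of $\sum_j(\tau_a,\zeta_j)\zeta_j$. To obtain $\Lambda_\varepsilon$, replace each coefficient by an affine function of $\mathcal Z$ with error at most $\varepsilon/(2k)$. ∎

### 4.3. Separation of absorption and scattering

**Theorem 4.3 (Monotonicity).** *Let (A1) hold, and let $(a,q_1)$ and $(a,q_2)$ be admissible. Then $\mathcal Z(a,q_1)\le\mathcal Z(a,q_2)$ as quadratic forms if and only if $q_1\le q_2$ almost everywhere in $\mathcal C$.*

*Proof.* Assume again that $q_i=0$ on $\mathcal W$. If $q_1\le q_2$, use (2.2) with the indices exchanged.

Conversely, the operator inequality and (2.2) give $\int(q_1-q_2)|G(a,q_2)f|^2\le0$ for all $f\in L^2(\mathcal W)$. Lemma 3.3 and the bounds on $m$ imply

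$$
\int(q_1-q_2)_+\varphi^2\le e^{4\bar a\ell}\int(q_2-q_1)_+\varphi^2
$$

for all real test functions $\varphi$. By density this holds for all real $\varphi\in L^2$. Take the indicator function of $\{q_1>q_2\}$. ∎

**Theorem 4.4 (Global uniqueness).** *Let (A1) hold, and let two pairs $(\mu_i,\sigma_i)$ satisfy (A2) and (A3). If $\mathcal M(\mu_1,\sigma_1)=\mathcal M(\mu_2,\sigma_2)$, then $\mu_1=\mu_2$ and $\sigma_1=\sigma_2$ almost everywhere.*

*Proof.* By (2.4), the reduced data agree. Theorem 4.2 and the injectivity of $P$ give $\mu_1+\sigma_1=\mu_2+\sigma_2$. Theorem 4.3, applied in both directions, gives $\sigma_1=\sigma_2$. ∎

### 4.4. Remarks and generalizations

Theorem 4.4 fails for the diffusion model $-\nabla\cdot(\gamma\nabla u)+\mu u=f$, where $\gamma=1/(d(\mu+\sigma))$. To see this, follow [1] and take smooth positive rates and a smooth function $\rho$ that equals one outside $\mathcal C$ and is close to one in $C^2$. The substitution $u\mapsto u/\rho$ shows that the coefficients

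$$
\big(\rho^2\gamma,\ \rho^2\mu-\rho\nabla\cdot(\gamma\nabla\rho)\big)
$$

produce the same layer data. For these data, the ambiguity between absorption and scattering is thus created by the diffusion approximation.

The uniqueness proof also covers anisotropic scattering, for example with a Henyey–Greenstein phase function.

**Theorem 4.5.** *Assume (A1)–(A3) with $\sigma_0=0$. In (1.1), replace $\Theta$ by $\Theta_p\phi(x,s)=\int p(s\cdot s')\phi(x,s')\,ds'$, where $p\in C([-1,1])$ is known and strictly positive, and $\Theta_p1=1$. Then the fluence data (1.3) determine $\mu$ and $\sigma$.*

*Proof.* Let $S$ be the solution operator, which is bounded on $L^2(\mathcal R\times\mathcal S)$ uniformly over $D$ [13]. Let $S_0$ be the solution operator without the term $\sigma\Theta_p\phi$, so that $S=(I+S\sigma\Theta_p)S_0$. Write $\psi^\vee(y,s)=\psi(y,-s)$ and $a=\mu+\sigma$. Then

$$
(\mathcal Mf,g)=(K_af,g)+\big(\mathcal T(E_af)^\vee,E_ag\big),\qquad \mathcal T=\sigma\Theta_p+\sigma\Theta_pS\sigma\Theta_p.
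$$

Since $p$ is bounded, $\mathcal T$ defines a bounded form on $L^2(\mathcal C;L^1(\mathcal S))$. By (4.3), the term that replaces the last one in (4.2) again has a bounded kernel. The rest of the proof of Theorem 4.2 is unchanged, so $a$ is determined.

Now apply (3.2) to $w_a(y,\cdot)v$, with $v$ in a countable dense subset of $C(\mathcal S)$. Choose $\lambda_n$ and $\omega$ that work for all these $v$, and choose $f_n$ as in Lemma 3.3. These choices depend only on $a$ and $\varphi$. The functions $\psi_n=E_af_n$ are bounded in $L^\infty(\mathcal C;L^1(\mathcal S))$, and

$$
e^{-i\lambda_n\omega\cdot y}\Theta(\psi_nv)\to\varphi(y)\,N(w_a(y,\cdot)v)(\omega)\quad\text{in }L^2(\mathcal C)
$$

for every $v\in C(\mathcal S)$.

Approximating $p(s\cdot s')$ uniformly by sums of products gives $\sigma\Theta_p\psi_n^\vee=e^{i\lambda_n\omega\cdot y}\Psi+o(1)$ in $L^2(\mathcal C\times\mathcal S)$, with a fixed bounded $\Psi$. By the Riemann–Lebesgue lemma along lines with $s\cdot\omega\ne0$, the images of this sequence under $S_0$ tend to zero in $L^2$. The same then holds for $S$. Only the first term of $\mathcal T$ contributes to the limit, and

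$$
((\mathcal M-K_a)f_n,f_n)\to\int_{\mathcal C}\sigma\varphi^2\tilde m.
$$

Here $\tilde m(y)$ is the mean of $w_a(y,s)p(-s\cdot s')w_a(y,s')$ over $s,s'\in\mathcal S\cap\omega^\perp$. It lies between positive constants that do not depend on $\varphi$. Equal data thus give $\int(\sigma_1-\sigma_2)\varphi^2\tilde m=0$, and the last step in the proof of Theorem 4.3 yields $\sigma_1=\sigma_2$. ∎

## 5. Iterative minimization algorithms

### 5.1. Two convex Tikhonov functionals

We return to isotropic scattering. Let $(\mu^\dagger,\sigma^\dagger)\in D$ and $a^\dagger=\mu^\dagger+\sigma^\dagger$. We are given a real, self-adjoint, nonnegative operator $\mathcal M^\delta$ with

$$
\|\mathcal M^\delta-\mathcal M(\mu^\dagger,\sigma^\dagger)\|\le\delta.
$$

Define $\mathcal Z^\delta$ from $\mathcal M^\delta$ by (2.4). The resolvent identity gives $\|\mathcal Z^\delta-\mathcal Z(a^\dagger,\sigma^\dagger)\|\le\delta$.

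In the first step, put $y^\delta=-\log\max\{\Lambda_\varepsilon\mathcal Z^\delta,e^{-\bar a\ell}\}$, and let $a^\delta$ minimize

$$
J_1(a)=\|P(a-a_0)-y^\delta\|^2+\alpha\|a\|_{L^2(\mathcal C)}^2\qquad\text{over }0\le a\le\bar a\text{ on }\mathcal C.\tag{5.1}
$$

For the second step, fix real sources $e_j\in C_c(\mathcal W)$ with dense span in $L^2(\mathcal W)$ and $\sum_j\|e_j\|_\infty^2<\infty$. For an operator $Z$, let $[Z]$ be the matrix with entries $(Ze_i,e_j)$. Its Hilbert–Schmidt norm satisfies $\|[Z]\|_{HS}\le C\|Z\|$. Set $F(a,\mu)=[\mathcal Z(a,a-\mu)]$, and let $\mu^\delta$ minimize

$$
J_2(\mu)=\big\|\big(F(a^\delta,\mu)-[\mathcal Z^\delta]\big)_+\big\|_{HS}^2+\beta\|\mu\|_{L^2(\mathcal C)}^2\qquad\text{over }0\le\mu\le\bar\mu\text{ on }\mathcal C.\tag{5.2}
$$

Here $A_+$ is the positive spectral part of $A$. The misfit is one-sided, as in the semidefinite formulation of [16]. Theorem 4.3 will show that this loses no information.

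### 5.2. Global convergence to minimizers

Let $(J,\gamma)$ stand for $(J_1,\alpha)$ or $(J_2,\beta)$. The projected gradient iteration is

$$
x_{k+1}=\operatorname{proj}\big(x_k-L^{-1}\nabla J(x_k)\big),
$$

where $\operatorname{proj}$ is pointwise truncation to the respective bounds.

**Theorem 5.1.** *Assume (A1)–(A3), and let $\alpha,\beta,\delta\in(0,1]$. Each of (5.1) and (5.2) is strongly convex and has a unique minimizer $x_*$. There is $L>2$, depending only on the geometry, the bounds and the sources $e_j$, such that for every feasible $x_0$,*

$$
\|x_k-x_*\|_{L^2(\mathcal C)}^2\le(1-2\gamma/L)^k\,\|x_0-x_*\|_{L^2(\mathcal C)}^2.
$$

*Proof.* We first show that both misfits are convex and have uniformly Lipschitz gradients. This is clear for $J_1$.

For symmetric Hilbert–Schmidt matrices,

$$
\|A_+\|_{HS}^2=\max_{Y\ge0}\big(2\operatorname{tr}(AY)-\|Y\|_{HS}^2\big).
$$

So this function is convex, and nondecreasing in the order of quadratic forms. It is also the squared distance to the cone $\{A\le0\}$, and hence has the Lipschitz gradient $2A_+$. By Lemma 2.1, $\mu\mapsto F(a^\delta,\mu)$ is convex in the same order. The misfit in $J_2$ is therefore convex.

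Let $u_j=G(a^\delta,(a^\delta-\mu)1_{\mathcal C})e_j$, and define $\tilde u_j$ in the same way for a feasible $\mu+h$. Lemma 2.1 gives

$$
F_{ij}(a^\delta,\mu+h)-F_{ij}(a^\delta,\mu)=-\int_{\mathcal C}h\tilde u_iu_j,
$$

$$
\|u_j\|_\infty\le C\|e_j\|_\infty,\qquad \|\tilde u_j-u_j\|_{L^2}\le C\|h\|_{L^2}\|e_j\|_\infty.
$$

The derivative $h\mapsto(-\int hu_iu_j)_{ij}$ is thus bounded from $L^2(\mathcal C)$ to the Hilbert–Schmidt matrices, and is Lipschitz in $\mu$. Hence $\nabla J_2$ is Lipschitz on the feasible set.

Strong convexity and continuity give the unique minimizers. Let $L>2$ bound the Lipschitz constants of both gradients. The iterate $x_{k+1}$ minimizes the majorant

$$
Q(x)=J(x_k)+(\nabla J(x_k),x-x_k)+\tfrac L2\|x-x_k\|^2
$$

over the feasible set. Therefore

$$
J(x_*)+\tfrac L2\|x_{k+1}-x_*\|^2\le Q(x_{k+1})+\tfrac L2\|x_{k+1}-x_*\|^2\le Q(x_*)\le J(x_*)+\big(\tfrac L2-\gamma\big)\|x_k-x_*\|^2,
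$$

where the last step uses the strong convexity of $J$. The estimate follows by induction. ∎

### 5.3. Convergence of minimizers

**Theorem 5.2.** *Assume (A1). There are choices $\varepsilon(\delta)$, $\alpha(\delta)$ and $\beta(\delta)$, depending only on the geometry and the constants in (A2) and (A3), with the following property. For every $(\mu^\dagger,\sigma^\dagger)\in D$ and all noisy data as in Section 5.1,*

$$
\mu^\delta\to\mu^\dagger,\qquad a^\delta-\mu^\delta\to\sigma^\dagger\qquad\text{in }L^p(\mathcal C),\ 1\le p<\infty,\quad\text{as }\delta\to0.
$$

*Proof.* Let $\varepsilon(\delta)\to0$ so slowly that $\alpha:=\varepsilon+\delta\operatorname{Lip}(\Lambda_\varepsilon)\to0$. Theorem 4.2 gives $\|y^\delta-P(a^\dagger-a_0)\|\le e^{\bar a\ell}\alpha$. From $J_1(a^\delta)\le J_1(a^\dagger)$ we obtain, for small $\delta$,

$$
\|P(a^\delta-a^\dagger)\|\le C_1\sqrt\alpha,\qquad \|a^\delta\|^2\le\|a^\dagger\|^2+C\alpha,
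$$

with $C_1$ independent of the medium. Since $P$ is injective, $a^\delta\rightharpoonup a^\dagger$. The second inequality makes the convergence strong in $L^2(\mathcal C)$.

Define

$$
\varpi(t)=\sup\big\{\|\mathcal Z(a,a-\mu)-\mathcal Z(a',a'-\mu)\|:\ a,a',\mu\text{ feasible},\ \|P(a-a')\|\le t\big\}.
$$

Then $\varpi(t)\to0$ as $t\to0$. Indeed, any feasible sequence $(a_n,a_n',\mu_n)$ with $P(a_n-a_n')\to0$ has a weakly convergent subsequence. The limits of $a_n$ and $a_n'$ coincide, and Lemma 2.2 applies.

Choose $\beta=\varpi(C_1\sqrt\alpha)+\delta$. Comparison with $\mu^\dagger$ gives

$$
J_2(\mu^\delta)\le C\beta^2+\beta\|\mu^\dagger\|^2.
$$

So the misfit tends to zero, and $\limsup\|\mu^\delta\|\le\|\mu^\dagger\|$.

Let $\mu^*$ be a weak limit point of $\mu^\delta$. By Lemma 2.2 and the density of the span of the $e_j$,

$$
\mathcal Z(a^\dagger,a^\dagger-\mu^*)\le\mathcal Z(a^\dagger,a^\dagger-\mu^\dagger).
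$$

Theorem 4.3 yields $\mu^*\ge\mu^\dagger\ge0$. Since $\|\mu^*\|\le\|\mu^\dagger\|$, we conclude that $\mu^*=\mu^\dagger$. The norm bound then gives strong convergence in $L^2$, and the pointwise bounds give convergence in every $L^p$ with $p<\infty$. ∎

The maps $\Lambda_\varepsilon$ and the modulus $\varpi$ come from duality and compactness arguments. The method is therefore not explicit, and no rate in $\delta$ is claimed. Our answer to the question in [12] also changes both the data and the functional: it does not establish convergence of the Gauss–Newton iteration studied there.

## 6. Conclusions

Isotropic sources and fluence detectors in a thin, known, homogeneous layer around a convex core determine arbitrary bounded absorption and scattering rates, at any optical thickness. With outflow detectors alone, the same sources determine the total attenuation. Both results follow from the fact that sources in the layer can imitate virtual sources anywhere in space. Concentrated virtual sources isolate the ballistic light, and oscillating ones isolate single scattering. For the fluence data, the resulting order relation leads to a convex regularization method that needs no source condition.

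We do not know whether layer sources and the outflow (1.2) determine both rates for every medium in $D$. A quantitative form of Theorem 3.1 would also be useful, as a first step toward explicit parameter choices and stability estimates.

## References

1. Arridge, S.R., Lionheart, W.R.B.: Nonuniqueness in diffusion-based optical tomography. Opt. Lett. **23**, 882–884 (1998)
2. Bal, G.: Inverse transport theory and applications. Inverse Problems **25**, 053001 (2009)
3. Bal, G.: Instability estimates for kinetic inverse problems. arXiv:2612.36137 (2026)
4. Bal, G., Jollivet, A.: Time-dependent angularly averaged inverse transport. Inverse Problems **25**, 075010 (2009)
5. Bal, G., Langmore, I., Monard, F.: Inverse transport with isotropic sources and angularly averaged measurements. Inverse Probl. Imaging **2**, 23–42 (2008)
6. Bal, G., Monard, F.: Inverse transport with isotropic time-harmonic sources. arXiv:1110.3270 (2011)
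7. Boman, J., Quinto, E.T.: Support theorems for real-analytic Radon transforms. Duke Math. J. **55**, 943–948 (1987)
8. Choulli, M., Stefanov, P.: An inverse boundary value problem for the stationary transport equation. Osaka J. Math. **36**, 87–104 (1999)
9. Chung, F.J.: Inverse radiative transport on non-convex domains. arXiv:2611.33391 (2026)
10. Delort, J.-M.: F.B.I. Transformation. Lecture Notes in Mathematics 1522. Springer (1992)
11. Demattè, E., Felisi, A., Rüland, A., Velázquez, J.J.L.: Instability estimates for the recovery of absorption in the diffusive regime of radiative transfer. arXiv:2605.20899 (2026)
12. Egger, H., Schlottbom, M.: Numerical methods for parameter identification in stationary radiative transfer. arXiv:1311.0136 (2013)
13. Egger, H., Schlottbom, M.: An $L^p$ theory for stationary radiative transfer. Appl. Anal. **93**, 1283–1296 (2014)
14. Ghosh, T., Salo, M., Uhlmann, G.: The Calderón problem for the fractional Schrödinger equation. Anal. PDE **13**, 455–475 (2020)
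15. Harrach, B.: On uniqueness in diffuse optical tomography. Inverse Problems **25**, 055010 (2009)
16. Harrach, B.: The Calderón problem with finitely many unknowns is equivalent to convex semidefinite optimization. SIAM J. Math. Anal. **55**, 5666–5684 (2023)
17. Harrach, B., Lin, Y.-H.: Monotonicity-based inversion of the fractional Schrödinger equation I. Positive potentials. SIAM J. Math. Anal. **51**, 3092–3111 (2019)
18. Hörmander, L.: The Analysis of Linear Partial Differential Operators I, 2nd edn. Springer (1990)
19. Ilmavirta, J., Mönkkönen, K.: Unique continuation of the normal operator of the X-ray transform and applications in geophysics. Inverse Problems **36**, 045014 (2020)
20. Klibanov, M.V., Li, J., Nguyen, L.H., Yang, Z.: Convexification numerical method for a coefficient inverse problem for the radiative transport equation. SIAM J. Imaging Sci. **16**, 35–63 (2023)
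21. Langmore, I.: The stationary transport problem with angularly averaged measurements. Inverse Problems **24**, 015024 (2008)
22. Natterer, F.: The Mathematics of Computerized Tomography. Teubner (1986)
23. Sjöstrand, J.: Singularités analytiques microlocales. Astérisque **95** (1982)
24. Stefanov, P., Uhlmann, G.: Optical tomography in two dimensions. Methods Appl. Anal. **10**, 1–9 (2003)
25. Zhao, H., Zhong, Y.: Instability of an inverse problem for the stationary radiative transport near the diffusion limit. arXiv:1809.01790 (2018)
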